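# Label Propagation on the Full Similarity Graph of a Data Stream: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to label each point of a stream by the harmonic solution on the complete similarity graph of all points seen so far. For similarities that decay like the $q$th power of a distance, the answer changes abruptly at $q=3$. If $q<3$ and the labeled examples come first, a polylogarithmic number of stored points per labeled example gives any constant additive error on every point. This holds in every metric space, for worst-case data in worst-case order, and without regularization. If $q=3$ then polynomial memory is necessary, and if $q>3$ then linear memory is necessary, even in three dimensions with two labeled examples. The upper bound rests on a regularity theorem for harmonic functions that needs no assumption on dimension or density.

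## 1. Introduction

Label propagation (Zhu et al., 2003) learns from a few labeled examples and many unlabeled ones. It joins pairs of points by edges weighted by similarity, and extends the known labels to a harmonic function on the resulting graph. Every unlabeled point takes part in labeling every other, which makes the method hard to run on a stream that does not fit in memory.

Wagner et al. (2018) asked for a way to label a stream in sublinear time and space while learning from its whole history. Their algorithm, Temporal Label Propagation (TLP), does so on a graph in which each point is joined only to the labeled points and to its $\tau$ unlabeled predecessors. This suits signals whose order is informative. However, two nearly identical unlabeled points share no edge if they arrive far apart, and on randomly ordered images the authors report no advantage over other methods. We ask what is possible when no edges are dropped.

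**Problem Statement.** *Given a stream $x_1,\dots,x_N$ and a similarity function, output for each unlabeled $x_n$, up to an additive error $\varepsilon$, its harmonic solution on the complete similarity graph of $x_1,\dots,x_n$. For which similarities can this be done in small space?*

**Our Solution.** We give an algorithm, Ring Label Propagation (RLP), that works whenever $\mathrm{Sim}^{-1/q}$ obeys the triangle inequality for some $q<3$. Examples are the Cauchy similarity $1/(1+D^2)$ and the inverse distance $1/(1+D)$, for any metric $D$. When the $n_l$ labeled points open the stream, RLP stores

$$n_l\cdot\big(\log(N\omega)/\varepsilon\big)^{O_q(1)}$$

points, where $\omega$ is the ratio of the largest similarity to the smallest (Theorem 5.2). The bound does not involve the dimension, and the factor $n_l$ is necessary.

The exponent $3$ is sharp (Theorem 6.1). For integer points in $\mathbb R^3$ with polynomially bounded coordinates, two initial labeled points and constant $\varepsilon<1/2$, we obtain the following picture.

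| Similarity | Memory in bits |
|---|---|
| $(1+\Vert x-y\Vert^2)^{-q/2}$, $q<3$ | $\mathrm{polylog}(N)$ |
| the same, $q=3$ | $N^{\Omega(1)}$ |
| the same, $q>3$, or the RBF similarity | $\Omega(N)$ |

We also treat labels that are interleaved with the stream. For the ordinary harmonic solution they force linear memory for every $q$. For the reweighted solution of Shi et al. (2017), polylogarithmic memory suffices again when $q<3$ and labels are few.

**Our Techniques.** Sampling points destroys the heaviest edges of the graph, which join near neighbors. These edges can carry almost all of the weight at every node. We prove that for $q<3$ they nevertheless have little influence on the harmonic solution. Along the random walk of label propagation, almost all the variance of the final label is produced by jumps that are not much shorter than the current distance to the labeled set (Theorem 4.1). We may therefore blur the similarity at short distances, after which sampling can be analyzed directly. For $q>3$, a thin curve of points can carry a label across the dataset with little loss. The lower bound uses such curves as probes that read a single bit from the past.

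### 1.1. Related Work

Besides TLP, the closest work is by Valko et al. (2010), who also take the labeled examples in advance and aim at the full graph. They quantize the stream to $k$ weighted centers. Their error analysis requires regularization, and its quantization term decays like $k^{-2/d}$ on a $d$-dimensional manifold. We use their representation of repeated points by node masses.

Spectral sparsification lowers the number of edges but keeps every node. It gives streaming label propagation in near-linear space (Calandriello et al., 2016). For polynomially decaying kernels, Backurs et al. (2018) give fast density evaluation and Alman et al. (2020) give fast sparsification. In those two problems every constant exponent is tractable. We know of no earlier dimension-free, sublinear-space guarantee for the harmonic solution of a worst-case point set.

Sampling from rings around a set of centers is due to Chen (2009), in the context of clustering. Our regularity proof borrows the Hardy–Littlewood maximal function, the shrinking balls of De Giorgi's method in its nonlocal form (Di Castro et al., 2016), and hole-filling (Widman, 1971). Its conclusion is akin to the self-improving estimates of Kuusi et al. (2015). That theory is set in Euclidean space, or in spaces with a doubling measure (see Schleef, 2026). An arbitrary dataset has neither structure.

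## 2. Preliminaries

**Notation.** Points come from a domain $\mathbb X$ of size $\chi$, with a symmetric similarity $\mathrm{Sim}:\mathbb X\times\mathbb X\to\mathbb R_{>0}$. Let $\omega=\max\mathrm{Sim}/\min\mathrm{Sim}$. The stream has at most $N\ge2$ points and is independent of the algorithm's random choices. Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $q$ unless stated otherwise. We write $v_+=\max(v,0)$.

**Definition 2.1.** *A similarity is $q$-metric if $\rho=\mathrm{Sim}^{-1/q}$ satisfies $\rho(x,z)\le\rho(x,y)+\rho(y,z)$ for all $x,y,z\in\mathbb X$.*

Both $(1+D)^{-q}$ and $(1+D^2)^{-q/2}$ are $q$-metric for every metric $D$. A $q$-metric similarity is $q'$-metric for all $q'\ge q$. In the upper bounds we therefore assume $1\le q<3$.

**Harmonic Solution.** Our graphs are complete. They are given by a finite node set $V$, positive masses $\mu$, and a symmetric positive kernel $K$. The edge weights are $w_{y,z}=\mu(y)\mu(z)K(y,z)$. A nonempty set $V_l$ carries labels in $[0,1]$, and $V_u=V\setminus V_l$. Put

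$$\Delta u(y)=\sum_{z\ne y}\mu(z)K(y,z)(u(z)-u(y)),\qquad \Gamma u(y)=\sum_{z\ne y}\mu(z)K(y,z)(u(z)-u(y))^2 ,$$

so that $\Delta(u^2)=\Gamma u+2u\Delta u$. The harmonic solution $f:V\to[0,1]$ agrees with the labels on $V_l$ and satisfies $\Delta f=0$ on $V_u$.

The *full similarity graph* $\mathcal G^{(n)}$ has nodes $x_1,\dots,x_n$, kernel $\mathrm{Sim}$, and unit masses on the unlabeled nodes. Labeled nodes may have any prescribed masses in $(0,N]$. Unit masses give ordinary label propagation. Masses of order $n/n_l$ give the variant of Shi et al. (2017), which counters the flattening of the solution when labels are scarce (Nadler et al., 2009).

### 2.1. Electric Networks

Fix $x\in V_u$. Let $g$ be the potential obtained by grounding $V_l$ and injecting a unit current at $x$. Then $g\ge0$, its maximum is at $x$, and $\Delta g\le0$ on $V_u$.

Let $X_t$ be the continuous-time walk with generator $\Delta$, started at $x$ and stopped at the time $T$ when it reaches $V_l$. It spends expected time $\mu(y)g(y)$ at $y\in V_u$. Dynkin's formula reads

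$$\mathbb E\,u(X_T)-u(x)=\sum_y\mu(y)g(y)\Delta u(y).\tag{1}$$

Define $Q(y,z)=g(y)\,w_{y,z}\,(f(y)-f(z))^2$ for $y\in V_u$ and $z\ne y$. Taking $u=f^2$ in (1) gives

$$\sum_{y,z}Q(y,z)=\mathrm{Var}\,f(X_T)\le\tfrac14.\tag{2}$$

Thus $Q(y,z)$ is the share of the variance due to jumps from $y$ to $z$. We also use a standard level-set estimate, proved in Appendix A.

**Lemma 2.2.** *If the values of $K$ are within a factor $\omega'$ of each other, then (with $0/0=0$)*

$$\sum_{\{y,z\}}w_{y,z}\frac{(g(y)-g(z))^2}{g(y)+g(z)}\le1+\ln\frac{\omega'\mu(V)}{\mu(x)}.$$

## 3. The Streaming Algorithm

RLP sorts the unlabeled points into *rings*, according to the most similar labeled point and the order of magnitude of that similarity. It keeps a counter and $s$ independent uniform samples for each ring.

> **Algorithm RLP: Ring Label Propagation**
>
> **Initialization.** Parameter: an integer $s$. Store the labeled points $V_l$. All counters $M_{a,j}$ start at $0$.
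>
> **On receiving an unlabeled point $x_n$:**
> 1. Form a graph $\mathcal H$ with kernel $\mathrm{Sim}$. Its nodes are $V_l$ with the prescribed masses, $x_n$ with mass $1$, and the $s$ samples of every nonempty ring $(a,j)$, each with mass $M_{a,j}/s$.
> 2. Output the harmonic solution of $\mathcal H$ at $x_n$.
> 3. Let $a\in V_l$ maximize $\mathrm{Sim}(x_n,a)$, breaking ties by a fixed rule. Let $j=\lfloor\log_2\mathrm{Sim}(x_n,a)\rfloor$.
> 4. Increment $M_{a,j}$. Overwrite each of the $s$ samples of ring $(a,j)$ by $x_n$, independently with probability $1/M_{a,j}$.

A point sampled several times gives several nodes of $\mathcal H$. The algorithm uses the original similarity, and blurring appears only in the analysis.

## 4. Compression by Sampling

This section concerns a fixed graph. Let $d$ be any metric on $V$, let $\mu$ be any masses, and let $K=d^{-q}$ with $1\le q<3$. Write $r(y)=d(y,V_l)$. Our main technical result says that short jumps produce little variance.

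**Theorem 4.1.** *There is $\gamma=\gamma(q)\in(0,\frac12]$ such that, for every such graph, all labels and every $x\in V_u$,*

$$\sum_{y\in V_u}\sum_{z\ne y}Q(y,z)\left(\frac{r(y)}{d(y,z)}\right)^{\gamma}\le2 .$$

To see where $3$ comes from, spread unit mass evenly on a unit segment. Jumps of length about $t$ occur at rate $t^{1-q}$, and so they contribute $t^{3-q}$ to the mean squared displacement per unit time. Long jumps dominate exactly when $q<3$. The proof shows that the same threshold governs every arrangement of mass in every metric space.

For $0<h\le1$, define the *blurred metric*

$$d_h(y,z)=d(y,z)+h\,(r(y)+r(z))\qquad(y\ne z).$$

Suppose that the values of $d^{-q}$ are within a factor $\omega$ of each other. Those of $d_h^{-q}$ are then within a factor $27\omega$. Set $L=1+\ln(27\omega\mu(V)/\mu(x))$.

**Theorem 4.2.** *The harmonic solution $f_h$ for the kernel $d_h^{-q}$ satisfies $|f_h(x)-f(x)|\lesssim\sqrt L\,h^{\gamma/2}$.*

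Blurring makes the kernel roughly constant on large blocks, and such kernels can be sampled.

**Proposition 4.3.** *Let $V$ be partitioned into cells. Suppose that $x$ and the labeled nodes form singleton cells, and that all unlabeled nodes have mass $1$. Let $K$ be any symmetric positive kernel on $V\times V$, diagonal included. Suppose that it varies by a factor of at most $27\omega$ overall, and at most $\Lambda$ on each product of two cells. Replace every cell $P$, other than those singletons, by $s$ independent uniform samples of mass $|P|/s$. For $\varepsilon,\delta\in(0,1)$ and an absolute constant $C$, if*

$$s\ge C\Lambda^6L^2\varepsilon^{-2}\ln(6|V|^2/\delta),$$

*then with probability at least $1-\delta$ the harmonic solution at $x$ changes by at most $\varepsilon$.*

The number of cells does not enter this bound, which is why our final memory bound is linear in $n_l$. Theorem 4.1 is proved in Appendix B, and the other two statements in Appendix C.

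## 5. RLP Analysis

### 5.1. The Ring Partition

Let $\mathrm{Sim}$ be $q$-metric. Then $d(y,z)=\rho(y,z)$, for distinct nodes, defines a metric on $\mathcal G^{(n)}$ and on $\mathcal H$. The two graphs have the same labeled nodes. Blurring therefore gives both of them the same kernel,

$$K_h=\rho_h^{-q},\qquad \rho_h(y,z)=\rho(y,z)+h(r(y)+r(z)).$$

We use this formula on the diagonal too. Take as cells the labeled singletons, $\{x_n\}$, and the rings of the earlier unlabeled points.

**Claim 5.1.** *There are at most $n_l(2+\log_2\omega)$ rings. On each product of two cells, $K_h$ varies by a factor of at most $(5/h)^6$.*

### 5.2. Theoretical Guarantees of RLP

**Theorem 5.2.** *For every $q<3$ there is a constant $C$ with the following property. Let $\mathrm{Sim}$ be $q$-metric, let $\varepsilon,\delta\in(0,\frac12)$, and suppose that the labeled points open the stream. Run RLP with*

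$$s=\left\lceil(C\log(N\omega)/\varepsilon)^{C}\log(1/\delta)\right\rceil .$$

1. *With probability at least $1-\delta$, for all $n$ simultaneously, the output for $x_n$ is within $\varepsilon$ of its harmonic solution on $\mathcal G^{(n)}$.*
2. *The synopsis has $m=O(n_l\,s\log(2\omega))$ points and takes $O(m\log(\chi N))$ bits, besides the given labels and their masses.*
3. *Each point is processed in $O(m^3)$ arithmetic operations on a temporary table of $O(m^2)$ similarities.*

If the labeled nodes are heavy, they may arrive at any time.

**Theorem 5.3.** *Let $\mathrm{Sim},\varepsilon,\delta,s$ be as above, and allow labeled points anywhere in the stream. Suppose that every labeled node of $\mathcal G^{(n)}$ has mass in $[\alpha n,n]$. Modify RLP to store labeled points as they arrive and to treat all unlabeled points as one ring with $\lceil s/\alpha^2\rceil$ samples. Then item 1 holds for all unlabeled points after the first labeled one.*

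For the variant of Shi et al. (2017), $\alpha$ is of order $1/n_l$. The proofs for this section are in Appendix D.

## 6. Lower Bounds

Write $\mathrm{Sim}_q(x,y)=(1+\|x-y\|^2)^{-q/2}$, and fix $\varepsilon<1/2$. The following bounds apply to any randomized one-pass algorithm that labels the *last* point within $\varepsilon$ with probability at least $2/3$. All masses are $1$, and all coordinates are integers of size $\mathrm{poly}(N)$. The constants in the statements may depend on $q$ and $\varepsilon$.

**Theorem 6.1.** *Consider streams in $\mathbb Z^3$ that open with their only two labeled points. The memory required is $\Omega(N)$ bits for $\mathrm{Sim}_q$ with $q>3$, and $N^{\Omega(1)}$ bits for $\mathrm{Sim}_3$. It is also $\Omega(N)$ bits for the RBF similarity $\exp(-\|x-y\|^2)$.*

**Proposition 6.2.** *For every $q>0$, consider $\mathrm{Sim}_q$ on $\mathbb Z$. With $n_l$ initial labeled points, $\Omega(n_l)$ bits are required. With two labeled points that may arrive late, $\Omega(N)$ bits are required.*

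Thus the range of $q$, the factor $n_l$, and the arrival condition in Theorem 5.2 are all necessary. The proofs are in Appendix E.

## 7. Conclusion and Future Work

With a few labels given in advance, label propagation on the full graph of $\mathrm{Sim}_q$ fits in polylogarithmic memory exactly when $q<3$. The lower bound also supports the design of TLP. With the RBF similarity, any sublinear-space guarantee must restrict the graph, the data or their order.

Our results are theoretical. The exponent $C(q)$ produced by the proof is large, and finding the true dependence on $\varepsilon$ is the main step toward a practical sample size. The exact memory requirement at $q=3$ also remains open.

## A. Proof of Lemma 2.2

Let $g_0=\min_{V_u}g$. At an unlabeled $y\ne x$, the value $g(y)$ is a weighted average in which $g(x)$ has weight at least $\mu(x)/(\omega'\mu(V))$. Hence $g(x)/g_0\le\omega'\mu(V)/\mu(x)$.

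If $g(y)>g(z)$, then

$$\frac{g(y)-g(z)}{g(y)+g(z)}\le\int_{g(z)}^{g(y)}\frac{dt}{\max(t,g_0)}.$$

Multiply by the current $w_{y,z}(g(y)-g(z))$ and sum over edges. For $0\le t<g(x)$, the current leaving $\{g>t\}$ is exactly $1$. The sum is therefore at most $\int_0^{g(x)}dt/\max(t,g_0)=1+\ln(g(x)/g_0)$. ∎

## B. Proof of Theorem 4.1

### B.1. Cutoff Functions

The following lemma is the only place where the strict inequality $q<3$ is needed.

**Lemma B.1.** *Let $\nu$ be a nonnegative measure on $V$, let $o\in V$, and let $a,b>0$. There is $\phi:V\to[0,1]$, equal to $1$ where $d(o,\cdot)\le a$ and to $0$ where $d(o,\cdot)\ge a+b$, such that*

$$\sum_{y\ne z}\nu(y)\nu(z)d(y,z)^{-q}(\phi(y)-\phi(z))^2\lesssim b^{-q}\nu(V)^2 .$$

*Proof.* By scaling, assume $b=1$ and $\nu(V)=1$. Let $\nu'$ be the image of $\nu$ on the real line under $d(o,\cdot)$. Call $t$ *good* if $\nu'([t-u,t+u])\le12u$ for all $u>0$. The Hardy–Littlewood inequality states that the set where $\sup_u\nu'([t-u,t+u])/(2u)$ exceeds $c$ has length at most $3/c$. So the set $E$ of good points in $[a,a+1]$ has length at least $1/2$. Define

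$$\phi(y)=|E\cap[d(o,y),\infty)|\,/\,|E|.$$

This function is $2$-Lipschitz and takes the required values.

Fix $y$ and $u=2^{-j}$ with $j\ge0$. Suppose that some $z$ with $d(y,z)\le u$ has $\phi(z)\ne\phi(y)$. Then a good point lies within $u$ of $d(o,y)$, and so $\nu\{z:d(y,z)\le u\}\le24u$. In all cases, therefore,

$$\sum_{z:\,u/2<d(y,z)\le u}\nu(z)d(y,z)^{-q}(\phi(y)-\phi(z))^2\le24u\cdot(2/u)^q\cdot4u^2\lesssim u^{3-q}.$$

This is summable over $j$. The nodes with $d(y,z)>1$ contribute at most $1$. Now sum over $y$ against $\nu$. ∎

### B.2. Local Estimates

Fix $o\in V$. Write $B_t=\{y:d(o,y)\le t\}$, $U=B_4$, and

$$D(z)=\max(1,d(o,z)),\qquad\lambda=\lambda(o)=\sum_z\mu(z)D(z)^{-q}.$$

Note that $\mu(U)\lesssim\lambda$. For distinct $y,z\in U$ put $J(y,z)=d(y,z)^{-q}-8^{-q}\ge0$, and let

$$\Delta_0v(y)=\sum_{z\in U\setminus\{y\}}\mu(z)J(y,z)(v(z)-v(y)).$$

For $y\in B_3$, put $k(y,z)=8^{-q}$ if $z\in U$, and $k(y,z)=d(y,z)^{-q}$ otherwise. Then on $B_3$,

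$$\Delta u=\Delta_0u-\kappa u+b_u,\qquad\kappa(y)=\sum_z\mu(z)k(y,z),\quad b_u(y)=\sum_z\mu(z)k(y,z)u(z).\tag{3}$$

If $y\in B_3$ and $z\notin U$, then $|d(y,z)-D(z)|\le3$ and $d(y,z)\ge D(z)/4$. Hence for all $y\in B_3$ and all $z$,

$$k(y,z)\asymp D(z)^{-q},\qquad\kappa(y)\asymp\lambda,\qquad|k(y,z)-k(o,z)|\lesssim D(z)^{-q-1}.\tag{4}$$

**Lemma B.2.** *There is a constant $A$ with the following property. Suppose that $v:U\to\mathbb R$ satisfies $\Delta_0v(y)\ge A\sum_U\mu v_+$ at every $y\in B_3$ with $v(y)>0$. Then $v\le0$ on $B_2$.*

*Proof.* Where $v>0$ we have $\Delta_0v_+\ge\Delta_0v$, so we may assume $v\ge0$. Let $\nu=\mu v$ and $a=\nu(U)$, and suppose that $\nu(B_2)>0$.

Put $U_j=B_{2+2^{-j}}$ and $a_j=\nu(U_j)$ for $j\ge0$, and put $U_{-1}=U$. The $a_j$ are bounded away from zero, so there is a first $i\ge0$ with $a_{i+1}>a_i/16$. Then $a_j\le16^{-j}a$ for $0\le j\le i$.

Apply Lemma B.1 to the restriction of $\nu$ to $U_i$, with inner radius $2+2^{-i-1}$ and width $2^{-i-2}$. The resulting $\phi$ has $S:=\sum\nu\phi^2\ge a_{i+1}>0$. Multiply the hypothesis by $\mu\phi^2v$ and sum by parts, using the identity

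$$(\phi_y^2v_y-\phi_z^2v_z)(v_y-v_z)=(\phi_yv_y-\phi_zv_z)^2-v_yv_z(\phi_y-\phi_z)^2 .$$

Since $0\le J\le d^{-q}$, this gives

$$AaS\le\sum_{\{y,z\}\subset U}\nu(y)\nu(z)d(y,z)^{-q}(\phi(y)-\phi(z))^2 .$$

Pairs inside $U_i$ contribute $O(8^ia_i^2)$. This is $O(aS)$, because $a_i\le16^{-i}a$ and $a_i\le16S$.

Every other contributing pair has $\phi(y)>0=\phi(z)$ and $z\in U_{j-1}\setminus U_j$ for some $0\le j\le i$. For such a pair, $d(y,z)\ge2^{-j}-3\cdot2^{-i-2}\ge2^{-j-2}$. These pairs contribute at most $S\sum_{j\ge0}8^{j+2}16^{1-j}a=2048\,aS$.

We conclude that $AaS\lesssim aS$, which is false for large $A$. ∎

**Lemma B.3.** *Suppose that $B_3$ contains no labeled node. Let $u=f-f(o)$ and $\Omega=\sum_z\mu(z)D(z)^{-q-1}|u(z)|$. Then:*

1. *The expected time for the walk from $o$ to leave $B_3$ is $\gtrsim1/\lambda$.*
2. *$|b_u|\lesssim\Omega$ on $B_3$.*
3. *$|u|\lesssim\Omega/\lambda$ on $B_2$.*

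*Proof.* (1) Let $e(y)\ge0$ be the expected exit time from $y$, so that $\Delta e=-1$ on $B_3$. Take $v=c/\lambda-e$. At points of $B_3$ where $v>0$, equation (3) gives $\Delta_0v=1-\kappa e+b_e\ge1-O(c)$. Also $\sum_U\mu v_+\le c\mu(U)/\lambda=O(c)$. For a small constant $c$, Lemma B.2 yields $e(o)\ge c/\lambda$.

(2) On $B_3$ we have $\Delta_0u=\kappa u-b_u$. Let $S=\sum_U\mu|u|$, so $S\lesssim\Omega$. Suppose that $b_u>AS$ throughout $B_3$, and take $v=t-u$ with $t>0$. At points of $B_3$ where $v>0$ we have $\Delta_0v\ge b_u-\kappa t$. Also $\sum_U\mu v_+\le S+t\mu(U)$. For small enough $t$, Lemma B.2 applies and contradicts $v(o)=t>0$.

Hence $b_u\le AS$ somewhere in $B_3$. By (4), $b_u$ varies by $O(\Omega)$ on $B_3$, so $b_u\le O(\Omega)$ on all of it. The same argument applies to $-u$.

(3) Take $v=u-C\Omega/\lambda$. Then $\sum_U\mu v_+\le S$. At points of $B_3$ where $v>0$, part (2) gives $\Delta_0v=\kappa u-b_u\ge AS$ if $C$ is large. Lemma B.2 gives $u\le C\Omega/\lambda$ on $B_2$. The same argument applies to $-u$. ∎

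### B.3. One Ball

Let $\theta(t)=\min(t,1/t)$. For $z\ne y$ let $\pi(y,z)=\mu(z)d(y,z)^{-q}(f(z)-f(y))^2$. Sums involving $\pi(y,z)$ omit $z=y$. The next lemma bounds the variance from all jumps shorter than $R$ by the variance from jumps of length about $R$.

**Lemma B.4.** *Let $0<4R<r(o)$. Start the walk at $o$, and let $\tau$ be the first time that $d(o,X_t)>R$. Then*

$$\mathbb E\int_0^\tau\sum_{z:\,d(X_t,z)\le R}\pi(X_t,z)\,dt\ \lesssim\ \mathbb E\int_0^\tau\sum_z\pi(X_t,z)\,\theta\big(d(X_t,z)/R\big)\,dt .$$

*Proof.* Rescaling the metric changes only the unit of time and leaves both sides unchanged, so assume $R=1$. Let $u$ and $\Omega$ be as in Lemma B.3. Part (1) of that lemma, applied to the metric $3d$, gives $\mathbb E\tau\gtrsim1/\lambda$.

Let $v=u^2\mathbf 1_{B_2}$ and $y\in B_1$. Expanding squares and using $\Delta u(y)=0$, we get

$$\Delta v(y)=\sum_{z\in B_2}\pi(y,z)-2u(y)\sum_{z\notin B_2}\frac{\mu(z)u(z)}{d(y,z)^q}+u(y)^2\sum_{z\notin B_2}\frac{\mu(z)}{d(y,z)^q}.$$

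The middle sum differs from $b_u(y)$ by at most $\sum_U\mu|u|$, so it is $O(\Omega)$. The last term is nonnegative, and $|u(y)|\lesssim\Omega/\lambda$. Hence

$$\sum_{z:\,d(y,z)\le1}\pi(y,z)\le\Delta v(y)+O(\Omega^2/\lambda).$$

By Dynkin's formula, $\mathbb E\int_0^\tau\Delta v(X_t)\,dt\le\max v\lesssim\Omega^2/\lambda^2\lesssim(\Omega^2/\lambda)\,\mathbb E\tau$. The left side of the lemma is therefore $O(\Omega^2/\lambda)\,\mathbb E\tau$.

It remains to show that the integrand on the right is $\gtrsim\Omega^2/\lambda$. At $y\in B_1$ it is at least

$$F(y):=\sum_z\mu(z)\max(1,d(y,z))^{-q-2}(f(z)-f(y))^2 .$$

Cauchy–Schwarz gives $\Omega^2\le\lambda F(o)$. Now apply this inequality and Lemma B.3(3) with center $y$, which is allowed because $B_4$ contains no labeled node. They give $\lambda(y)(f(o)-f(y))^2\lesssim F(y)$. Since $\max(1,d(y,z))\asymp D(z)$, we have $\lambda(y)\asymp\lambda$, and

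$$\Omega^2/\lambda\le F(o)\lesssim F(y)+\lambda\,(f(y)-f(o))^2\lesssim F(y).\qquad∎$$

### B.4. All Scales

Put $\ell(y,z)=d(y,z)/r(y)$ and fix $0<h\le1/10$. Cut the walk from $x$ into rounds. A round that starts at $o\in V_u$ ends when the walk leaves the ball of radius $R=2h\,r(o)$ around $o$. Each round contains a jump, so the rounds exhaust $[0,T]$.

In each round $4R<r(o)$, and every $y$ in the ball satisfies $h\,r(y)\le R\le3h\,r(y)$. Thus $\ell(y,z)\le h$ implies $d(y,z)\le R$, and $\theta(d(y,z)/R)\le3\theta(\ell(y,z)/h)$ for all $z$. Sum Lemma B.4 over the rounds, using the strong Markov property. Since $Q(y,z)=\mu(y)g(y)\pi(y,z)$, we obtain a constant $C_0\ge1$ such that

$$\sum_{\ell\le h}Q\le C_0\sum Q\,\theta(\ell/h)\qquad(h\le1/10).$$

For $h>1/10$ the left side is at most $1/4$, by (2).

Let $\gamma=1/(6C_0)$ and $S=\sum Q\,\ell^{-\gamma}$, which is a finite sum. Multiply the two bounds by $\gamma h^{-\gamma-1}$ and integrate over their ranges of $h$. We have

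$$\int_0^\infty\theta(\ell/h)h^{-\gamma-1}dh=\Big(\frac1{1-\gamma}+\frac1{1+\gamma}\Big)\ell^{-\gamma}\le3\ell^{-\gamma}.$$

Therefore $S\le3C_0\gamma S+10^\gamma/4=S/2+10^\gamma/4$, and $S\le2$. ∎

## C. Blurring and Sampling

### C.1. Proof of Theorem 4.2

The function $d_h$ is a metric, in which $y$ is at distance $(1+h)r(y)$ from $V_l$. Let $w,g,Q,\ell$ now refer to $d_h$, and put $\sigma(y,z)=(r(y)+r(z))/d_h(y,z)$. Then $\partial_hw_{y,z}=-q\sigma(y,z)w_{y,z}$. Differentiating the harmonic equations and pairing them with $g$ gives

$$\partial_hf_h(x)=q\sum_{\{y,z\}}\sigma(y,z)\,w_{y,z}\,(g(y)-g(z))(f_h(y)-f_h(z)).$$

By Cauchy–Schwarz and Lemma 2.2, $|\partial_hf_h(x)|\le q\sqrt{L\sum Q\sigma^2}$.

Clearly $\sigma\le1/h$. Since $r(z)\le r(y)+d(y,z)$, we also have $\sigma\le1+2/\ell$. Hence $\sigma^2\le h^{\gamma-2}(1+2\ell^{-\gamma})$. Theorem 4.1 for the metric $d_h$, together with (2), gives $\sum Q\sigma^2\le5h^{\gamma-2}$. So $|\partial_hf_h(x)|\lesssim\sqrt L\,h^{\gamma/2-1}$, and integrating from $0$ proves the theorem. ∎

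### C.2. Proof of Proposition 4.3

Let the cells be $P_i$, with masses $M_i$. Tildes refer to the sampled graph, and $\widetilde\sum$ denotes a sum over its nodes weighted by their masses. Let $f$ be the harmonic solution of the *original* graph, and let $g$ be the potential of the *sampled* graph. By (1),

$$\tilde f(x)-f(x)=\widetilde\sum g\,\tilde\Delta f.\tag{5}$$

Define

$$\kappa_{ij}=\min_{P_i\times P_j}K,\qquad W_{ij}=\kappa_{ij}M_iM_j,\qquad O_{ij}=\max_{y\in P_i,\,z\in P_j}|f(y)-f(z)|.$$

Sums over $i,j$ run over ordered pairs, including $i=j$. Set $\eta=\varepsilon/(500\Lambda^2L)$.

**Step 1: concentration.** For $p=1,2$ let $\Phi^p_j(y)=\sum_{z\in P_j}\mu(z)K(y,z)(f(z)-f(y))^p$, and let $\tilde\Phi^p_j(y)$ be its sampled version. Let $F_{ij}=\sum_{y\in P_i}\mu(y)\Phi^1_j(y)$. With probability at least $1-\delta$, for all $i,j$, all $y\in P_i$ and $p=1,2$,

$$|\tilde\Phi^p_j(y)-\Phi^p_j(y)|\le\eta\kappa_{ij}M_jO_{ij}^p,\qquad\Big|\widetilde\sum_{z\in\tilde P_i}\Phi^1_j(z)-F_{ij}\Big|\le\eta W_{ij}O_{ij}.\tag{6}$$

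Indeed, these are at most $3|V|^2$ events, and by Hoeffding's inequality each fails with probability at most $2\exp(-s\eta^2/(2\Lambda^2))$. Assume (6) from now on. Then $\tilde F_{ij}=\widetilde\sum_{\tilde P_i}\tilde\Phi^1_j$ satisfies $|\tilde F_{ij}-F_{ij}|\le2\eta W_{ij}O_{ij}$.

**Step 2: testing the residual.** Let $\psi$ be a function on the sampled graph that vanishes on $V_l$. Write $\bar\psi_i$ for its mean on $\tilde P_i$, and $D_{ij}(\psi)$ for the mean of $|\psi(y)-\psi(z)|$ on $\tilde P_i\times\tilde P_j$. Both $F$ and $\tilde F$ are antisymmetric, and $\sum_jF_{ij}=0$ for unlabeled cells $i$. Hence

$$\widetilde\sum\psi\tilde\Delta f=\frac12\sum_{i,j}(\bar\psi_i-\bar\psi_j)(\tilde F_{ij}-F_{ij})+\sum_i\widetilde\sum_{\tilde P_i}(\psi-\bar\psi_i)\tilde\Delta f .$$

On an unlabeled cell, (6) and $\Delta f=0$ give $|\tilde\Delta f|\le\eta\sum_j\kappa_{ij}M_jO_{ij}$. For every $j$ we have $|\bar\psi_i-\bar\psi_j|\le D_{ij}(\psi)$, and the mean of $|\psi-\bar\psi_i|$ on $\tilde P_i$ is at most $2D_{ij}(\psi)$. It follows that

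$$\Big|\widetilde\sum\psi\tilde\Delta f\Big|\le3\eta\sum_{i,j}W_{ij}O_{ij}D_{ij}(\psi).\tag{7}$$

Put $E=\sum_{i,j}W_{ij}O_{ij}D_{ij}(g)$ and $Z=\sum_{i,j}W_{ij}\bar g_iO_{ij}^2$. By Cauchy–Schwarz, $D_{ij}(g)^2$ is at most $\bar g_i+\bar g_j$ times the mean of $(g(y)-g(z))^2/(g(y)+g(z))$ on $\tilde P_i\times\tilde P_j$. A second application, with Lemma 2.2, gives

$$E\le2\sqrt{LZ}\le L+Z.\tag{8}$$

**Step 3: from oscillation to variance.** For an unlabeled cell, let $y_i$ minimize $\Gamma f$ on $P_i$, and let $\Gamma_i$ be the minimum. Put $Y=\sum_i\bar g_iM_i\Gamma_i$, summed over unlabeled cells, and $\lambda_i=\sum_j\kappa_{ij}M_j$. We claim that

$$Z\le18\Lambda^2Y.\tag{9}$$

For $y\in P_i$, the value $f(y)$ is the average of $f$ under the weights $\mu(z)K(y,z)$. These weights are at most $\Lambda\mu(z)K(y_i,z)$, and their total is at least $\lambda_i$. Jensen's inequality gives

$$|f(y)-f(y_i)|\le o_i:=\sqrt{\Lambda\Gamma_i/\lambda_i}.$$

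Set $o_j=0$ for labeled cells. Then $O_{ij}\le o_i+\min_{z\in P_j}|f(z)-f(y_i)|+2o_j$, and so

$$\sum_jW_{ij}O_{ij}^2\le3(\Lambda+1)M_i\Gamma_i+12\sum_jW_{ij}o_j^2 .$$

Averaging $\tilde\Delta g\le0$ over an unlabeled cell $\tilde P_j$ gives $\sum_iW_{ij}\bar g_i\le\Lambda\lambda_jM_j\bar g_j$. Multiply the last display by $\bar g_i$ and sum over $i$. The result is $Z\le(3\Lambda+3+12\Lambda^2)Y$, which implies (9).

**Step 4: conclusion.** By (6) with $p=2$,

$$Y\le\widetilde\sum g\,\Gamma f\le\widetilde\sum g\,\tilde\Gamma f+\eta Z=\widetilde\sum g\,\tilde\Delta(f^2)-2\widetilde\sum gf\,\tilde\Delta f+\eta Z .$$

The first term on the right is at most $1$, by (1). For the second, apply (7) to $\psi=gf$, using $D_{ij}(gf)\le D_{ij}(g)+\bar g_iO_{ij}$. With (8), this gives

$$Y\le1+6\eta(E+Z)+\eta Z\le1+6\eta L+13\eta Z .$$

By (9) and the choice of $\eta$, it follows that $Z\le36\Lambda^2$. Finally, (5), (7) and (8) give

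$$|\tilde f(x)-f(x)|\le3\eta E\le36\eta\Lambda\sqrt L\le\varepsilon.\qquad∎$$

## D. Proofs for Section 5

**Proof of Claim 5.1.** The index $j$ takes at most $2+\log_2\omega$ values. Let $y,y'$ lie in the ring $(a,j)$. Then $r(y')\le2r(y)$ and $\rho(y',y)\le\rho(y',a)+\rho(a,y)\le3r(y)$. For every $z$, therefore,

$$\rho_h(y',z)\le\rho_h(y,z)+4r(y)\le(5/h)\,\rho_h(y,z).$$

Apply this to each argument of $\rho_h$ in turn, and use $q<3$. ∎

**Proof of Theorem 5.2.** Fix $n$. Both $\mathcal G^{(n)}$ and $\mathcal H$ have total mass at most $N^2$, and $x_n$ has mass $1$. So $L=O(\log(N\omega))$. Choose $h=(c\varepsilon/\sqrt L)^{2/\gamma}$ with a small constant $c$. By Theorem 4.2, replacing $\mathrm{Sim}$ by $K_h$ changes the solution at $x_n$ by at most $\varepsilon/3$. This holds for $\mathcal G^{(n)}$ and for every outcome of $\mathcal H$.

The stored samples are independent and uniform in their rings. Apply Proposition 4.3 with $\Lambda=(5/h)^6$, error $\varepsilon/3$ and failure probability $\delta/N$. The stated $s$ is large enough if $C$ is. The two blurred solutions then differ by at most $\varepsilon/3$ at $x_n$. The triangle inequality and a union bound over $n$ prove item 1.

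Item 2 follows from the number of rings, and item 3 from Gaussian elimination. ∎

**Proof of Theorem 5.3.** Fix $n$, and blur both graphs as above, with respect to the labeled set at time $n$. It suffices to compare the blurred solutions $f$ and $\tilde f$.

Let $\beta(y)=\sum_{a\in V_l}\mu(a)K_h(y,a)$. Let $y,z$ be unlabeled, and let $a$ be the labeled node nearest to $z$. Then $\rho_h(y,a)\le\rho(y,z)+r(z)+hr(y)\le\rho_h(y,z)/h$. Hence

$$nK_h(y,z)\le\beta(y)/(\alpha h^3).$$

By Hoeffding's inequality, $O(\alpha^{-2}h^{-6}\varepsilon^{-2}\log(N/\delta))$ samples ensure $|\tilde\Delta f(y)|\le\varepsilon\beta(y)/3$ for all unlabeled $y$, with probability at least $1-\delta/N$. The sum $\widetilde\sum g\beta$ is the total current entering $V_l$, which is $1$. So (5) gives $|\tilde f(x_n)-f(x_n)|\le\varepsilon/3$. A union bound over $n$ finishes the proof. ∎

## E. Proofs of the Lower Bounds

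We reduce from the Index problem. Alice holds $M$ bits and sends one message to Bob, who must recover the bit at a position known only to him. Success with probability $2/3$ requires $\Omega(M)$ bits, even with shared randomness (Kremer et al., 1999). In each reduction, Alice feeds a prefix of the stream to the algorithm and sends its memory to Bob, who feeds the rest.

### E.1. Proof of Theorem 6.1

**Construction.** Let $n$ be a small constant multiple of $N$. Take integers $K,T\ge2$, chosen below, such that $\sigma:=10T\sqrt K\le\sqrt n$. The labeled points are $a_1=(0,0,\sqrt n)$ with label $1$, and $a_0=-a_1$ with label $0$.

The *sites* are the points $p\in(\sigma\mathbb Z)^2\times\{0\}$ with $\|p\|\le\sqrt n$. There are $\Theta(n/\sigma^2)$ of them, and Alice holds one bit for each. Put

$$y(p,b,k)=p+\sqrt{k/n}\,(a_b-p)\qquad(b\in\{0,1\},\ 0\le k\le n).$$

- Alice inserts the labeled points. Then, for each site $p'$ with bit $1$, she inserts $y(p',1,k)$ for $K\le k<T^2K$.
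- Bob, who wants the bit at $p$, inserts $y(p,1,k)$ for $T^2K\le k<n$ and $y(p,0,k)$ for $TK\le k<n$. His last point is $p$.

The stream has $O(n)$ points. Let the *wire* $F_b$ consist of the points $y(p,b,k)$ that are present, including $a_b$. The wire $F_0$ starts at index $TK$. The wire $F_1$ starts at $K$ if Bob's bit is $1$, and at $T^2K$ otherwise.

We record three geometric facts.

- (G1) Points $k<k'$ of one wire are within distance $\sqrt2(\sqrt{k'}-\sqrt k)\le(k'-k)/\sqrt k$.
- (G2) The distance from point $k$ of a wire to $p$ lies in $[\sqrt k,\sqrt{2k}]$. Its distance to point $k'$ of the other wire is at least $\sqrt k+\sqrt{k'}$.
- (G3) For $k\ge0$, the distance from $y(p,b,k)$ to any point inserted for a site $p'\ne p$ is at least $(\sqrt k+\|p-p'\|)/6$.

For (G3), the distance to $p'$ itself is at least $\max(\sqrt k,\|p-p'\|-\sqrt k)\ge(\sqrt k+\|p-p'\|)/3$. The points inserted for $p'$ lie within $T\sqrt{2K}\le\sigma/6$ of it.

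Distinct points are at least $1/(2\sqrt n)$ apart. To obtain the actual stream, multiply all coordinates by $100n$ and round to integers. Up to a common factor, which does not affect $f$, the weights $\mathrm{Sim}_q$ are then $\asymp\|y-z\|^{-q}$ in the original coordinates. Below, $q\ge3$, and the hidden constants do not depend on $K$, $T$ or $n$.

**Leakage.** By (G3), the total weight from $y(p,b,k)$ to the points of other sites is

$$\lesssim\sigma^2\sum_{i\ge1}i\,(\sqrt k+i\sigma)^{-q}\lesssim(k+\sigma^2)^{1-q/2}.\tag{10}$$

Together with (G2), this shows that the total weight $\beta_k$ from point $k$ of a wire to all nodes outside that wire is $O(k^{1-q/2})$.

**Resistance.** Let $R_k$ be the effective resistance from point $k$ to $a_b$ in the graph induced on $F_b$. The path through consecutive points gives $R_k\lesssim\sum_{i\ge k}i^{-q/2}\lesssim k^{1-q/2}$.

For $q=3$ we gain a logarithm. Let $J=\lfloor\sqrt k\rfloor$ and $H=\sum_{j\le J}1/j$. Form a random path from $k$ to $n$ as follows. Choose $j\le J$ with probability $1/(jH)$. Take a number of unit steps that is uniform in $\{0,\dots,j-1\}$, stopping if $n$ is reached. Then take steps of length $j$ for as long as possible, and finish with unit steps.

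The average of these paths is a unit flow. Its middle part puts at most $1/(j^2H)$ on the edge $(i,i+j)$, whose resistance is $O(j^3i^{-3/2})$. Its initial and final parts put at most $1$ on each of at most $2J$ unit edges. By Thomson's principle,

$$R_k\lesssim\sum_{i\ge k}\sum_{j\le J}\frac{j^3i^{-3/2}}{j^4H^2}+Jk^{-3/2}\lesssim\frac{k^{-1/2}}{\log k}.$$

**Each wire carries its label.** The function $u=|f-b|$ is harmonic on $V_u$, lies in $[0,1]$, and vanishes at $a_b$. Let $A$ be the Laplacian of the graph induced on $F_b$, with the row and column of $a_b$ removed. Harmonicity gives $(Au)_k\le\beta_k$. Since $0\le A^{-1}_{ik}\le A^{-1}_{kk}=R_k$,

$$\max_{F_b}|f-b|\le\xi:=\sum_kR_k\beta_k\lesssim\begin{cases}K^{3-q},&q>3,\\ \log(2n/K)/\log K,&q=3.\end{cases}$$

**Reading the bit.** By (G2), the weight from $p$ to a wire starting at index $K'\le n/2$ is $\asymp K'^{\,1-q/2}$. By (10), the weight from $p$ to the other sites is $O((T^2K)^{1-q/2})$. So if Bob's bit is $b$, the wire $F_b$ holds all but an $O(T^{-1/2})$ fraction of the weight at $p$. Therefore

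$$|f(p)-b|\lesssim\xi+T^{-1/2}.$$

Bob recovers $b$ once $|f(p)-b|<\frac12-\varepsilon$. For $q>3$, large constants $K$ and $T$ suffice, and there are $\Omega(N)$ sites. For $q=3$, take a large constant $T$ and $K=\lceil n^{1-c}\rceil$ with $c=c(\varepsilon)>0$ small. There are then $\Omega(N^c)$ sites.

**The RBF similarity.** Take $K=T=9$. Consecutive points of a wire are within $1/3$ of each other, while every edge leaving the wire has length at least $3$. If the bit is $b$, every node outside $F_b\cup\{p\}$ is at least twice as far from $p$ as the first point of $F_b$. After scaling by $100n$, both $\xi$ and the fraction of the weight at $p$ outside $F_b$ are at most $\mathrm{poly}(n)\,e^{-\Omega(n^2)}$. So Bob again recovers his bit, and there are $\Omega(N)$ sites. ∎

### E.2. Proof of Proposition 6.2

Place sites at the multiples of an integer $D=\mathrm{poly}(N)$. Choose $D$ so large that the total weight between points belonging to different sites is $o(1)$.

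For the first claim, Alice puts one labeled point at each of $n_l$ sites, with her bits as the labels. Bob inserts an unlabeled point at site $i$. Its value is the $i$th bit, up to $o(1)$.

For the second claim, fix a large constant $K$ and an integer $T\ge K^{4/q}$. Alice has $\Theta(N/K^2)$ bits. She inserts $K^2$ unlabeled copies of $iD$ for every $i$ whose bit is $1$. Bob, who wants bit $i$, inserts:

- a point labeled $1$ at $iD$;
- a point labeled $0$ and $K$ unlabeled points at $iD+2T$;
- finally, the unlabeled point $iD+T$.

Each unlabeled point at $iD$ or $iD+2T$ has weight $1$ to the labeled point at its own location, and total weight $O(K^{-2})$ to all other locations. By the maximum principle, its value is within $O(K^{-2})$ of that label. If the bit is $b$, the value of the last point is therefore

$$\frac{1+bK^2}{2+K+bK^2}+O(K^{-2})=b+O(1/K).$$

For large $K$, this determines $b$. ∎
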